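\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bJ}{\bar{J}}

\title{\LARGE \bf The Price of Protecting Entire Trajectories in
Cloud-Based Optimization with Lipschitz Convex Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agents with private convex costs and constraint sets that are
coordinated by a trusted cloud. They are coupled through an arbitrary Lipschitz
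convex function $h$ of a $d$-dimensional aggregate of their states, and the
influence of one agent on this aggregate lies in a known convex body. The
\emph{smoothing gap} at a point is the expected increase in $h$ caused by one
Gaussian perturbation, whose covariance is the best for that point among those
that hide an agent. For $\epsilon\le1$ and $0<\delta<1/2$, we give an
$(\epsilon,\delta)$-jointly private algorithm that protects each agent's data and
whole trajectory in closed loop. It reshapes its noise at every iteration. Up to a
remainder that vanishes with the number of rounds, its expected error on each
instance is at most a geometrically weighted sum of smoothing gaps at that
instance's own optimum. Conversely, let $\delta\le\epsilon^2/10$. For every $h$ and
every point, every jointly private mechanism has an instance with $O(d^2/\epsilon)$
agents around that point on which it loses half of the gap there, at a
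logarithmically smaller noise level and up to a small additive term. As a result,
the largest smoothing gap determines the optimal worst-case error over networks
within a factor $O(\ln^2(ed)\ln(1/\delta))$. An example shows that this error can
be polynomially smaller in $d$ than the gap of any fixed noise covariance.
\end{abstract}

\section{Introduction}
Agents that share a power grid, a road network, or a computing cluster must
coordinate their decisions, and the signals used for coordination carry
information about each of them. A household's demand, for example, affects the
prices shown to its neighbors. Differential privacy \cite{dwork06} limits what can
be inferred from such signals. It has a cost in performance, and a system designer
needs to know how large that cost must be for the constraints at hand.

Hale and Egerstedt \cite{hale15} studied this question for agents that are coupled
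by nonlinear convex constraints, not necessarily separable, and that communicate
only with a trusted cloud. Using the privacy framework for dynamical systems of
\cite{leny14}, they proved that a noisy, regularized primal-dual iteration
converges in mean square to an exact solution. Privacy enters their error bound
through a term proportional to $\epsilon^{-2}$. Two matters remain open there.
First, trajectories are adjacent in \cite{hale15} only if their difference has
bounded $\ell_1$ or $\ell_2$ norm over all time. Trajectories with different limits
are therefore never adjacent, although persistent patterns of behavior are what
motivate that work. Second, the trade-off is an upper bound for one algorithm, and
it does not say what loss is unavoidable.

Persistent behavior is protected by \emph{joint} differential privacy
\cite{kearns14}, under which an agent may replace all of its data. For constraints
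that are sums of per-agent terms, \cite{hsu16} gives a jointly private dual
decomposition whose error is governed by the number of constraints. For packing
problems with $m$ resources, \cite{huang18} shows that the supply needed in the
worst case scales as $\sqrt m/\epsilon$, up to logarithms. Smooth functions of a
sum of states are minimized privately in \cite{han17}. For empirical risk
minimization, which has one public output, there are bounds in terms of Gaussian
width \cite{talwar14} and guarantees that adapt to the instance \cite{asi20,asi21}.
For releasing a sum, the best fixed Gaussian covariance and its near-optimality for
$\ell_p$ errors, $p\ge2$, are studied in \cite{nikolov13,edmonds20,nikolov24}. More
recently, \cite{do26} optimizes a fixed covariance for a nonlinear release under
quadratic loss, and \cite{chiu26} computes the cost of a given Gaussian mechanism
in cloud-based linear-quadratic games. To our knowledge, the optimal jointly
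private error has not been identified for a general convex coupling, and no jointly
private algorithm is known to adapt to the shape of such a coupling at the solution.

In this paper we do both, up to logarithmic factors, for every Lipschitz convex
coupling $h$ of a linear aggregate in $\R^d$. Let the convex body $K$ contain every
change that one agent can make to the aggregate. The relevant quantity is the
\emph{smoothing gap}
\begin{equation}\label{eq:gap}
J_\sigma(y)=\inf\Big\{\E\, h\big(y+\sigma W^{-1/2}\zeta\big)-h(y)\;:\;
W\succ0,\ v^TWv\le1\ \text{for all } v\in K\Big\},
\end{equation}
where $\zeta$ is a standard Gaussian vector. We take $\epsilon\le1$ throughout and
prove the following.
\begin{enumerate}[i.]
\item One private algorithm has expected error at most
$\sum_{j\ge1}2^{1-j}J_{15\kappa j}(y^*)$, plus a vanishing remainder, on every
instance. Here $y^*$ is the unknown optimal aggregate, and
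$\kappa=O(\sqrt{\ln(1/\delta)}/\epsilon)$ is the noise level of a single Gaussian
release (Theorems~\ref{thm:privacy} and~\ref{thm:upper}).
\item If $\delta\le\epsilon^2/10$, then for every $y$ and $\lambda\ge1$ the minimax
error on a network of $O(d^2/\epsilon)$ agents centered at $y$ is at least
$\frac12J_\sigma(y)-e^{-\lambda}\sup_{y'}J_\sigma(y')$, where $\sigma$ has order
$1/(\epsilon\sqrt{\lambda+\ln d})$ (Theorem~\ref{thm:lower}).
\item If $0<\delta\le\epsilon^2/10$, the algorithm is optimal in the worst case over
networks, for every $h$ and $K$, within a factor $O(\ln^2(ed)\ln(1/\delta))$
(Theorem~\ref{thm:trade}).
\end{enumerate}
The lower bounds are minimax statements about sufficiently large networks. They
cannot hold for every network, since privacy is free when $h$ splits into terms
that each involve only one agent. We bound the number of communication rounds, but
we make no claim about the running time of the cloud.

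Our algorithm is a conditional gradient iteration \cite{bach15} on a Gaussian
smoothing \cite{abernethy14} of $h$, and its privacy follows the billboard argument
of \cite{hsu14}. The new ingredients are an inequality that lets the covariance
follow the iterate, and a way of averaging iterates so that noise which was
harmless at an earlier point does not spoil the final state. The lower bound uses
flexible agents to reveal the total load of inflexible ones, as in \cite{huang18},
and a variance bound of Hammersley--Chapman--Robbins type, as in \cite{nikolov24}.
Variances do not control a general convex loss, so we apply Eldan's stochastic
localization \cite{eldan13} to the posterior and extract a Gaussian from it.
Localization was used in \cite{eldan14} for a comparison with Gaussians in the
opposite direction.

Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:privacy}
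presents the private algorithm. Section~\ref{sec:conv} proves the upper and lower
bounds and derives the trade-off between privacy and accuracy. Examples appear in
Section~\ref{sec:examples} and closing remarks in Section~\ref{sec:conclusion}.

\section{Optimization Problem Formulation}\label{sec:problem}
We first describe the problem without privacy, and then the communications that are
available for solving it.

\subsection{Problem Overview}
A \emph{network} consists of $N$ agents, compact convex sets $D_i\subset\R^{n_i}$,
matrices $A_i\in\R^{d\times n_i}$, and an offset $b\in\R^d$, all of which are
public. Agent $i$ has state $x_i\in D_i$, and the \emph{aggregate} of
$x=(x_1,\ldots,x_N)$ is
\[
y(x)=b+\sum_{i=1}^NA_ix_i .
\]
An \emph{instance} assigns to each agent a private pair $(f_i,X_i)$.

\begin{assumption}\label{as:agents}
For each $i$, $f_i$ is a continuous convex function on a non-empty compact convex
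set $X_i\subseteq D_i$. \hfill$\triangle$
\end{assumption}

\begin{assumption}\label{as:K}
A known compact convex set $K=-K\subset\R^d$ with non-empty interior contains
$A_i(D_i-D_i)$ for every $i$. \hfill$\triangle$
\end{assumption}

We choose coordinates in which the ellipsoid of least volume containing $K$ is the
unit ball of the Euclidean norm $|\cdot|$. This does not affect \eqref{eq:gap}. By
John's theorem, $K$ then contains the ball of radius $d^{-1/2}$.

\begin{assumption}\label{as:h}
The coupling $h:\R^d\to\R$ is convex and $\Lambda$-Lipschitz. \hfill$\triangle$
\end{assumption}

Set $f(x)=\sum_if_i(x_i)$ and $X=\prod_iX_i$.

\setcounter{problem}{-1}
\begin{problem}\label{prob:plain}\emph{(Without privacy)}
Minimize $F(x):=f(x)+h(y(x))$ over $x\in X$. \hfill$\lozenge$
\end{problem}

We write $F^*$ for the optimal value. The \emph{error} of a random point
$\hat x\in X$ is $\E F(\hat x)-F^*$.

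The program in \cite{hale15} minimizes $f$ over $X$ subject to $g(x)\le0$, with $g$
convex and Lipschitz. To put it in this form, suppose that it has a Kuhn--Tucker
multiplier $\hat\mu$ and that a positive bound $R\ge2\|\hat\mu\|_1$ is public. Take
$y(x)=x$ and $h=Rg_+$, where $g_+=\max\{0,\max_jg_j\}$. The constrained optimal
value $f^*$ satisfies $f(x)+\|\hat\mu\|_1g_+(x)\ge f^*$ on $X$. Hence $F^*=f^*$ and
\[
f(x)-f^*\le F(x)-F^*,\qquad g_+(x)\le\frac2R\big(F(x)-F^*\big),
\]
so that the error controls both suboptimality and constraint violation.

\subsection{Communications}
As in \cite{hale15}, the cloud knows $h$, agent $i$ alone knows $(f_i,X_i)$, and
there are no links between agents. Messages to the cloud are secure, whereas
messages from the cloud may be overheard. In each round the cloud selects a price
$p\in\R^d$ and sends $A_i^Tp$ to agent $i$. The agent answers with a \emph{best
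response}, namely the least-norm minimizer of
\[
f_i(u_i)+\langle A_i^Tp,u_i\rangle\quad\text{over } u_i\in X_i,
\]
and moves its state toward this point.

\section{Private Optimization}\label{sec:privacy}
This section states the privacy requirement, studies the noise that can be used to
meet it, and gives the algorithm. From now on Assumptions~\ref{as:agents}--\ref{as:h}
hold, $0<\epsilon\le1$, and $\ell:=\ln(ed)$. The letter $C$ denotes an absolute
constant that may change from line to line.

\subsection{Private Optimization Problem Statement}
Two instances are \emph{$i$-adjacent} if they differ only in $(f_i,X_i)$. The two
resulting trajectories of agent $i$ may differ at all times and have different
limits. A \emph{mechanism} maps each instance to a random point $\hat x\in X$.

\begin{definition}\label{def:privacy}
A random object $O$ is \emph{$(\epsilon,\delta)$-private for agent $i$} if its laws
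$P,P'$ under any two $i$-adjacent instances satisfy
$P(S)\le e^\epsilon P'(S)+\delta$ for all measurable $S$. A mechanism is
\emph{$(\epsilon,\delta)$-jointly private} \cite{kearns14} if, for every $i$, this
holds for $O=(\hat x_l)_{l\ne i}$. \hfill$\lozenge$
\end{definition}

\begin{problem}\label{prob:private}\emph{(Private optimization)}
Solve Problem~\ref{prob:plain} through the cloud with the least possible error,
subject to the following requirement. For every $i$, all messages from the cloud,
together with the messages and entire trajectories of all agents other than $i$,
must be $(\epsilon,\delta)$-private for agent $i$. \hfill$\lozenge$
\end{problem}

Our algorithm meets this requirement. Our lower bound needs only joint privacy, so
it applies even to a cloud that is given all of the data.

\subsection{Admissible Noise}
For $0<\delta<1/2$, let $K_\delta$ be the upper $\delta$-quantile of
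$\mathcal N(0,1)$ and set
\[
\kappa=\frac{K_\delta+\sqrt{K_\delta^2+2\epsilon}}{2\epsilon},
\qquad\text{so that}\qquad
\frac1{\sqrt2}\le\kappa\le\frac{C\sqrt{\ln(1/\delta)}}{\epsilon}.
\]
The laws $\mathcal N(0,1)$ and $\mathcal N(1/\kappa,1)$ satisfy the inequality in
Definition~\ref{def:privacy} \cite[Theorem 3]{leny14}.

Let $\cW$ be the set of matrices $W$ allowed in \eqref{eq:gap}. It is convex, it
contains $I$, and its elements satisfy $W\preceq dI$. For $\Sigma\succeq0$ define
the convex function $h_\Sigma(y)=\E h(y+\Sigma^{1/2}\zeta)$, and put
$\bJ_\sigma=\sup_yJ_\sigma(y)$.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}[(a)]
\item If $0\preceq\Sigma\preceq\Sigma'$, then $h\le h_\Sigma\le h_{\Sigma'}$. The gap
$J_\sigma$ is non-decreasing in $\sigma$, and $0\le J_\sigma\le\Lambda\sigma\sqrt d$.
\item $h_{2\sigma^2I}-h\le2d\,\bJ_\sigma$.
\item If each $\xi_k$ is, conditionally on the past, a centered Gaussian with
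covariance at most a deterministic matrix $\Gamma_k$, then
$\E h(y+\sum_k\xi_k)\le h_{\sum_k\Gamma_k}(y)$ for finite sums.
\item If $\Sigma=\sigma^2W^{-1}$ with $W\in\cW$, then the second and third
derivatives of $h_\Sigma$ along a unit vector are bounded in absolute value by
$\Lambda\sqrt d/\sigma$ and $2\Lambda d/\sigma^2$.
\end{enumerate}
\end{lemma}
\emph{Proof:} Part (a) follows from Jensen's inequality, the identity
$(h_\Sigma)_\Gamma=h_{\Sigma+\Gamma}$, and $I\in\cW$. Since $W^{-1}\succeq I/d$ on
$\cW$, we have $h_{\sigma^2I/d}\le h+\bJ_\sigma$ everywhere. Iterating this $2d$
times gives (b). For (c), integrate out the $\xi_k$ from last to first and use (a).
For (d), place one derivative on $h$ and the others on the Gaussian density, and
use $\|\Sigma^{-1/2}\|\le\sqrt d/\sigma$. \hfill$\blacksquare$

It is convenient to minimize over compact sets of matrices. For $\cV\subseteq K$
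spanning $\R^d$, let
\[
\cU(\cV)=\{W\succeq I/2:\ v^TWv\le1\text{ for all }v\in\cV\},\qquad
H^{\cV}_\sigma(y)=\min_{W\in\cU(\cV)}h_{\sigma^2W^{-1}}(y).
\]
We abbreviate $H_\sigma=H^K_\sigma$. If $W\in\cW$, then $(W+I)/2$ lies in $\cU(K)$
and its inverse is at most $2W^{-1}$. Therefore
\begin{equation}\label{eq:sandwich}
h+J_\sigma\le H_\sigma\le h+J_{\sqrt2\sigma}.
\end{equation}

The cost of noise injected at a point $s$ is a trace term involving the curvature
at $s$. The next lemma pays for that term by raising the noise level at any other
point $y$, even though the best covariances at $s$ and $y$ may be unrelated.

\begin{lemma}\label{lem:tangent}
Let $W_s$ attain the minimum in $H^{\cV}_\sigma(s)$, and set
$\Sigma=\sigma^2W_s^{-1}$, $p=\nabla h_\Sigma(s)$, and $Q=\nabla^2h_\Sigma(s)$. For
all $y\in\R^d$ and $\alpha>0$,
\begin{equation}\label{eq:tangent}
H^{\cV}_\sigma(s)+\langle p,y-s\rangle+(\alpha-1)\tr(\Sigma Q)\le
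H^{\cV}_{\alpha\sigma}(y).
\end{equation}
In addition, $W\mapsto h_{\sigma^2W^{-1}}(s)$ is convex on the positive definite
matrices.
\end{lemma}
\emph{Proof:} For the moment let $W_s$ and $W$ be any positive definite matrices.
Put $S=\Sigma^{1/2}$, $M=SQS\succeq0$, and $P=\sigma^{-2}SWS$. The vector
$SP^{-1/2}\zeta$ has covariance $\sigma^2W^{-1}$. Almost surely $h$ is
differentiable at $s+S\zeta$, and convexity gives
\[
h(y+\alpha SP^{-1/2}\zeta)\ge h(s+S\zeta)
+\big\langle\nabla h(s+S\zeta),\,y-s+S(\alpha P^{-1/2}-I)\zeta\big\rangle .
\]
Gaussian integration by parts gives $\E[\nabla h(s+S\zeta)\zeta^T]=QS$, so the inner
product has expectation $\langle p,y-s\rangle+\tr\big(M(\alpha P^{-1/2}-I)\big)$. The
scalar inequality $t^{-1/2}\ge1-(t-1)/2$ gives $P^{-1/2}\succeq I-(P-I)/2$. Hence
\begin{equation}\label{eq:general}
h_{\alpha^2\sigma^2W^{-1}}(y)\ge h_\Sigma(s)+\langle p,y-s\rangle+(\alpha-1)\tr M
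-\frac\alpha2\tr\big(M(P-I)\big).
\end{equation}
For $\alpha=1$ and $y=s$, the right-hand side is affine in $W$ and equality holds at
$W=W_s$. This proves the convexity claim.

Now let $W_s$ be optimal and $W\in\cU(\cV)$. Along $W_t=W_s+t(W-W_s)$ we have
$\sigma^2W_t^{-1}=S(I+t(P-I))^{-1}S$. The derivative of $h_\Sigma(s)$ with respect
to $\Sigma$ is $Q/2$. Thus the derivative of $h_{\sigma^2W_t^{-1}}(s)$ at $t=0$ is
$-\frac12\tr(M(P-I))$, and it is non-negative by optimality. We may therefore drop
the last term of \eqref{eq:general}. Minimizing over $W$ gives \eqref{eq:tangent}.
\hfill$\blacksquare$

\subsection{Optimizing with State-Dependent Noise}
Fix a measurable choice $W_\sigma(s)$ of minimizer in $H_\sigma(s)$, and let
$p_\sigma(s)$ be the corresponding vector $p$ of Lemma~\ref{lem:tangent}. Finding
$W_\sigma(s)$ is a convex program that involves only $h$, $K$, $\sigma$, and $s$. We
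assume that the cloud computes $W_\sigma(s)$ and $p_\sigma(s)$ exactly.

The cloud maintains a noisy estimate $s(k)$ of $y(x(k))$. There are $L$ phases of
$T$ rounds each, numbered $j=L,L-1,\ldots,1$ in the order in which they are run. A
superscript $(j)$ denotes a value at the end of phase $j$, and $(L+1)$ denotes an
initial value. Set
\[
\gamma=1-4^{-1/T}\le\frac2T,\qquad \sigma_j=10\kappa j,\qquad
W^{(j)}=W_{\sigma_j}\big(s^{(j)}\big).
\]
Define $a_j=2^{-j}$ for $1\le j\le L$ and $a_{L+1}=2^{-L}$. These weights sum to one.

\begin{algorithm}\label{alg:main}
Let $s(0)$ be the aggregate of a public point of $\prod_iD_i$, and let $x(0)$ consist
of the best responses to $p_{\sigma_{L+1}}(s(0))$. In each round $k$ of phase $j$:
\begin{enumerate}
\item The cloud selects the price $p_{\sigma_j}(s(k))$.
\item Agent $i$ returns its best response $u_i(k)$ and sets
$x_i(k+1)=(1-\gamma)x_i(k)+\gamma u_i(k)$.
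\item The cloud draws
\[
w(k)\sim\mathcal N\left(0,\ \frac{T\sigma_j^2}{49}
\left(\frac{W_{\sigma_j}(s(k))+W^{(j+1)}}2\right)^{-1}\right)
\]
and sets $z(k)=y(u(k))+w(k)$ and $s(k+1)=(1-\gamma)s(k)+\gamma z(k)$.
\end{enumerate}
After phase $1$, agent $i$ moves to $\hat x_i=\sum_{j=1}^{L+1}a_jx_i^{(j)}\in X_i$
and remains there. \hfill$\lozenge$
\end{algorithm}

The noise is shaped both for the current estimate and for the estimate at the end of
the previous phase. The second property will let the noise of each phase be absorbed
by the previous phase's term in $\hat x$.

\begin{theorem}\label{thm:privacy}
For $0<\delta<1/2$ and all $L,T\ge1$, Algorithm~\ref{alg:main} meets the privacy
requirement of Problem~\ref{prob:private}.
\end{theorem}
\emph{Proof:} Consider two $i$-adjacent instances and condition on the same values
of $z(0),\ldots,z(k-1)$. These determine the price, the covariance of $w(k)$, and
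$u_l(k)$ for $l\ne i$. The two conditional laws of $z(k)$ are therefore Gaussians
with a common covariance, and their means differ by an element of $K$. Since $\cW$ is
convex, the squared Mahalanobis distance between them is at most
$\mu_k^2:=49/(T\sigma_j^2)$.

By the adaptive composition theorem for Gaussian differential privacy \cite{dong22},
the two laws of the sequence $(z(k))_k$ are at least as hard to distinguish, by any
test, as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$, where
\[
\mu^2=\sum_k\mu_k^2\le\frac{49}{100\kappa^2}\cdot\frac{\pi^2}6<\frac1{\kappa^2}.
\]
Thus $(z(k))_k$ is $(\epsilon,\delta)$-private for agent $i$. Everything listed in
Problem~\ref{prob:private} is a function of this sequence and of the other agents'
data. \hfill$\blacksquare$

\section{Accuracy of Private Optimization}\label{sec:conv}
We now bound the error of Algorithm~\ref{alg:main}, prove a lower bound for all
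jointly private mechanisms, and compare the two.

\subsection{Main Convergence Result}
\begin{theorem}\label{thm:upper}
Let $0<\delta<1/2$ and $\bar N=N+10\kappa L\sqrt d$. For every network, every
instance, and every $x\in X$, the output of Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:upper}
\E F(\hat x)\le F(x)+\sum_{j=1}^\infty2^{1-j}J_{15\kappa j}\big(y(x)\big)+\rho,
\qquad
\rho=2^{2-L}\Lambda N+\frac{C\Lambda d^2\bar N^2}{\sqrt T}.
\end{equation}
\end{theorem}

In particular, $x$ may be taken to be optimal. For any $\eta>0$ we obtain
$\rho\le\eta$ with a number of rounds polynomial in $N$, $d$, $\kappa$, and
$\Lambda/\eta$, and the extra rounds cost nothing in privacy.

\emph{Proof:} Fix $x\in X$, and write $y=y(x)$ and $G_j=J_{15\kappa j}(y)$. Let
$e(k)=s(k)-y(x(k))$. Then $|e(0)|\le N$ and $e(k+1)=(1-\gamma)e(k)+\gamma w(k)$. The
$w(k)$ are martingale differences with $\E|w(k)|^2\le2dT\sigma_L^2/49$, and
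$\sum_{m\ge0}\gamma^2(1-\gamma)^{2m}\le\gamma\le2/T$. It follows that
$\E|e(k)|^2\le\bar N^2$ for all $k$.

\emph{Step 1: one round.} Consider round $k$ of phase $j$. Write $\sigma=\sigma_j$,
$s=s(k)$, and $u=u(k)$, and let $\Sigma,p,Q$ be as in Lemma~\ref{lem:tangent} with
$W_s=W_\sigma(s)$. We have $s(k+1)=s+\Delta+\xi$, where $\Delta=\gamma(y(u)-s)$ is
determined by the past and $\xi=\gamma w(k)$. The conditional covariance of $\xi$ is
at most
\[
\frac{2\gamma^2T}{49}\,\Sigma\preceq\frac{4\gamma}{49}\,\Sigma .
\]
Also $H_\sigma(s(k+1))\le h_\Sigma(s+\xi+\Delta)$. Expand the latter first in $\Delta$
around $s+\xi$ and then in $\xi$ around $s$. With $\E_k$ denoting expectation given
the past, Lemma~\ref{lem:basic}(d) gives
\begin{equation}\label{eq:taylor}
\E_kH_\sigma(s(k+1))\le H_\sigma(s)+\langle p,\Delta\rangle
+\frac{2\gamma}{49}\tr(\Sigma Q)+r_k,
\end{equation}
where
\[
r_k=\frac{\Lambda\sqrt d}{\sigma}\Big(|\Delta|\,\E_k|\xi|+\frac{|\Delta|^2}2\Big)
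+\frac{\Lambda d}{3\sigma^2}\,\E_k|\xi|^3 .
\]
Since $|y(u)-y(x(k))|\le N$, we have $\E|\Delta|^2\le4\gamma^2\bar N^2$. Since
$\Sigma\preceq2\sigma^2I$, we have $\E_k|\xi|^3\le C(\gamma\sigma^2d)^{3/2}$. Using
$\sigma\ge1$ and $\sigma\sqrt d\le\bar N$, we obtain
\[
\E r_k\le C\Lambda d^2\bar N^2\gamma^{3/2}\le\gamma\rho_1,\qquad
\rho_1:=C\Lambda d^2\bar N^2/\sqrt T .
\]

The best responses satisfy $f(u)+\langle p,y(u)\rangle\le f(x)+\langle p,y\rangle$.
Apply Lemma~\ref{lem:tangent} with $\alpha=51/49$, and then \eqref{eq:sandwich},
noting that $\sqrt2\alpha\sigma_j\le15\kappa j$. This gives
\begin{equation}\label{eq:compare}
f(u)+H_\sigma(s)+\langle p,y(u)-s\rangle+\frac2{49}\tr(\Sigma Q)
\le f(x)+H_{\alpha\sigma}(y)\le F(x)+G_j .
\end{equation}
Within this phase let $\Phi(k)=f(x(k))+H_{\sigma}(s(k))$. By \eqref{eq:taylor},
\eqref{eq:compare}, and the convexity of $f$,
\begin{equation}\label{eq:round}
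\E\Phi(k+1)\le(1-\gamma)\E\Phi(k)+\gamma\big(F(x)+G_j+\rho_1\big).
\end{equation}

\emph{Step 2: one phase.} Define
\[
\Psi_j=\E\big[f(x^{(j)})+H_{\sigma_j}(s^{(j)})\big]-F(x)-\rho_1 .
\]
Since $(1-\gamma)^T=1/4$ and $H_{\sigma_j}\le H_{\sigma_{j+1}}$, iterating
\eqref{eq:round} and the recursion for $e$ over phase $j$ gives
\begin{equation}\label{eq:phase}
\Psi_j\le\tfrac14\Psi_{j+1}+G_j,\qquad e^{(j)}=\tfrac14e^{(j+1)}+\nu_j .
\end{equation}
Here $\nu_j=\sum_{m=0}^{T-1}\gamma(1-\gamma)^mw(k_j-m)$, and $k_j$ is the last round
of phase $j$. For the initial price $p$, the best response property and
Lemma~\ref{lem:tangent} with $\alpha=1$ give
\[
f(x(0))+H_{\sigma_{L+1}}(s(0))\le f(x)+H_{\sigma_{L+1}}(y)+\langle p,e(0)\rangle .
\]
As $|p|\le\Lambda$, this shows that $\Psi_{L+1}\le G_{L+1}+\Lambda N$.

Put $\omega_j=\sum_{i=1}^ja_i4^{i-j}$. Then $\omega_j\le2^{1-j}\le4a_{j+1}$ for
$j\le L$, and $\omega_{L+1}\le2^{1-L}=\sum_{j>L}2^{1-j}$. Solving the first recursion
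in \eqref{eq:phase} and using that $G_j$ is non-decreasing, we find
\begin{equation}\label{eq:psi}
\sum_{j=1}^{L+1}a_j\Psi_j\le\sum_{j=1}^{L+1}\omega_jG_j+\omega_{L+1}\Lambda N
\le\sum_{j=1}^\infty2^{1-j}G_j+2^{1-L}\Lambda N .
\end{equation}

\emph{Step 3: from the estimate to the true aggregate.} The second recursion in
\eqref{eq:phase} lets us write $y(\hat x)=\sum_ja_j(s^{(j)}-e^{(j)})$ as
\begin{equation}\label{eq:pairing}
y(\hat x)=a_1s^{(1)}+\sum_{j=1}^La_{j+1}\Big(s^{(j+1)}-\frac{\omega_j}{a_{j+1}}\nu_j\Big)
-\omega_{L+1}e(0).
\end{equation}
Condition on the history up to the start of phase $j$, which fixes $s^{(j+1)}$ and
$W^{(j+1)}$. Every $w(k)$ in that phase has conditional covariance at most
$(2T\sigma_j^2/49)(W^{(j+1)})^{-1}$. Moreover,
\[
\Big(\frac{\omega_j}{a_{j+1}}\Big)^2\sum_{m=0}^{T-1}\gamma^2(1-\gamma)^{2m}\,
\frac{2T\sigma_j^2}{49}
\le16\cdot\frac{3\gamma}4\cdot\frac{2T\sigma_j^2}{49}\le\sigma_{j+1}^2 .
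\]
By Lemma~\ref{lem:basic}(a), (c) and the definition of $W^{(j+1)}$,
\[
\E\, h\Big(s^{(j+1)}-\frac{\omega_j}{a_{j+1}}\nu_j\Big)\le
\E H_{\sigma_{j+1}}\big(s^{(j+1)}\big).
\]
Also $h(s^{(1)})\le H_{\sigma_1}(s^{(1)})$. Apply the convexity and the Lipschitz
property of $h$ to \eqref{eq:pairing}, and the convexity of $f$ to $\hat x$. The
result is
\[
\E F(\hat x)\le F(x)+\rho_1+\sum_{j=1}^{L+1}a_j\Psi_j+2^{1-L}\Lambda N,
\]
and \eqref{eq:psi} completes the proof. \hfill$\blacksquare$

\subsection{A Lower Bound at Every Operating Point}
Privacy will supply a martingale that, for each direction $v$ separately, diffuses
along $v$ with probability at least $1/2$. The next lemma extracts from it one
Gaussian that covers all directions at once.

\begin{lemma}\label{lem:extract}
Let $\cV\subseteq K$ span $\R^d$. Let $Z_t=Z_0+\int_0^tU_{t'}\,dB_{t'}$ for
$0\le t\le t_0$, where $Z_0$ is a bounded random vector, $B$ is a Brownian motion,
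and $V_t=U_tU_t^T$ is positive definite and uniformly bounded. Suppose that, for some
$r>0$,
\[
\P(V_t\succeq r^2vv^T)\ge\tfrac12\qquad\text{for all } t\le t_0\text{ and }v\in\cV .
\]
If $\lambda\ge1$ and $0<\sigma^2\le r^2t_0/(1600(\ell+\lambda))$, then
\[
H^{\cV}_\sigma(\E Z_0)\le\E h(Z_{t_0})+e^{-\lambda}\bJ_\sigma .
\]
\end{lemma}
\emph{Proof:} For positive definite matrices, the parallel sum
$A:A'=(A^{-1}+A'^{-1})^{-1}$ is monotone in each argument and is dominated by each.
Since $A\succeq r^2vv^T$ is equivalent to $r^2v^TA^{-1}v\le1$,
\begin{equation}\label{eq:parallel}
A,A'\succeq r^2vv^T\quad\Longrightarrow\quad A:A'\succeq\tfrac12r^2vv^T .
\end{equation}

Fix $t$ and consider the monotone map $\Sigma\mapsto4\,\E[V_t:\Sigma]$. By
\eqref{eq:parallel} and the hypothesis, it preserves the property that
$\Sigma\succeq r^2vv^T$ for all $v\in\cV$. Start from a multiple of $I$ that
dominates $r^2I$ and every value of $4V_t$. The iterates then decrease. Their limit
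$\Sigma_t$ has the same property, so it is positive definite. It is deterministic,
it is measurable in $t$, and it satisfies
\[
\E[V_t:\Sigma_t]=\Sigma_t/4 .
\]

Take $m=\lceil96(\ell+\lambda)\rceil\le100(\ell+\lambda)$ independent copies of $Z$.
Their average $\bar Z$ has covariance rate $\bar V_t=m^{-2}\sum_{l=1}^mV_t^{l}$. The
matrix Chernoff inequality \cite{tropp12} states that, if independent $d\times d$
matrices $0\preceq Y_l\preceq I$ have $\sum_l\E Y_l=\mu I$, then
$\sum_lY_l\succeq\mu I/2$ with probability at least $1-de^{-\mu/8}$. We apply it to
$Y_l=\Sigma_t^{-1/2}(V_t^{l}:\Sigma_t)\Sigma_t^{-1/2}$, with $\mu=m/4$. If $\chi_t$
is the indicator that $\bar V_t\succeq\Sigma_t/(8m)$ fails, we get
$\E\chi_t\le de^{-m/32}$.

Define
\[
\Gamma_t=\frac{2\sigma^2}{r^2t_0}\,(\Sigma_t:r^2I)\preceq\frac{\Sigma_t}{8m},
\qquad \Gamma=\int_0^{t_0}\Gamma_t\,dt .
\]
As $|v|\le1$ on $K$, \eqref{eq:parallel} gives
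$\sigma^2vv^T\preceq\Gamma\preceq2\sigma^2I$ for $v\in\cV$. This says that
$\sigma^2\Gamma^{-1}\in\cU(\cV)$.

With an independent Brownian motion $\tilde B$, set
$\Xi_t=\int_0^t\chi_{t'}\Gamma_{t'}^{1/2}d\tilde B_{t'}$. The martingale $\bar Z+\Xi$
has covariance rate $\bar V_t+\chi_t\Gamma_t\succeq\Gamma_t$. Let
$\phi_t=h_{\int_t^{t_0}\Gamma_{t'}dt'}$, which is smooth, convex, and Lipschitz for
$t<t_0$. By It\^o's formula, $\phi_t(\bar Z_t+\Xi_t)$ has drift
\[
\tfrac12\tr\big((\bar V_t+\chi_t\Gamma_t-\Gamma_t)\nabla^2\phi_t\big)\ge0 .
\]
Letting $t\uparrow t_0$ and using Jensen's inequality, we obtain
\begin{equation}\label{eq:ito}
H^{\cV}_\sigma(\E Z_0)\le h_\Gamma(\E Z_0)\le\E h_\Gamma(\bar Z_0)
\le\E h(\bar Z_{t_0}+\Xi_{t_0}).
\end{equation}

It remains to remove $\Xi$. Given the $m$ copies, $\Xi_{t_0}$ is a centered Gaussian
with covariance at most $2\sigma^2\bar\chi I$, where
$\bar\chi=t_0^{-1}\int_0^{t_0}\chi_t\,dt\le1$. Convexity and
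Lemma~\ref{lem:basic}(b) give
\[
h_{2\sigma^2\bar\chi I}-h\le\sqrt{\bar\chi}\,(h_{2\sigma^2I}-h)
\le2d\sqrt{\bar\chi}\,\bJ_\sigma .
\]
The right-hand side of \eqref{eq:ito} is therefore at most
$\E h(\bar Z_{t_0})+2d^{3/2}e^{-m/64}\bJ_\sigma$. Finally,
$\E h(\bar Z_{t_0})\le\E h(Z_{t_0})$ by convexity, and
$2d^{3/2}e^{-m/64}\le e^{-\lambda}$. \hfill$\blacksquare$

The \emph{minimax error} of a network is the infimum, over
$(\epsilon,\delta)$-jointly private mechanisms, of the supremum of the error over
instances. Let $\cE_{\epsilon,\delta}(y)$ be the minimax error of the network with
\[
N=\lceil100d^2/\epsilon\rceil,\qquad A_i=I,\qquad D_i=K/2,\qquad b=y .
\]
A mechanism for this network knows in advance that the optimal aggregate lies in
$y+(N/2)K$.

\begin{theorem}\label{thm:lower}
Let $0\le\delta\le\epsilon^2/10$, $\lambda\ge1$, and
$\sigma=1/(1200\,\epsilon\sqrt{\ell+\lambda})$. For every $y\in\R^d$,
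\[
\cE_{\epsilon,\delta}(y)\ge\tfrac12J_\sigma(y)-e^{-\lambda}\bJ_\sigma .
\]
This holds even if every $f_i$ is linear and every $X_i$ is a point or a segment.
\end{theorem}
\emph{Proof:} \emph{Step 1: few directions suffice.} We claim that some spanning set
$\cV\subset K$ with $|\cV|\le3d^2$ satisfies
\begin{equation}\label{eq:helly}
H^{\cV}_\sigma(y)\ge h(y)+\tfrac12J_\sigma(y).
\end{equation}
Let $\cV_0\subset K$ be a basis. If $J_\sigma(y)=0$, take $\cV=\cV_0$. Otherwise
consider, for $v\in K$, the sets
\[
\big\{W\in\cU(\cV_0):\ v^TWv\le1,\ \
h_{\sigma^2W^{-1}}(y)\le h(y)+\tfrac12J_\sigma(y)\big\}.
\]
They are compact, they are convex by Lemma~\ref{lem:tangent}, and their intersection
is empty by \eqref{eq:gap}. By Helly's theorem in the space of symmetric matrices,
some collection of at most $d(d+1)/2+1$ of them has empty intersection. Adjoining the
corresponding vectors to $\cV_0$ proves the claim. Let $p$ be the subgradient of
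$H^{\cV}_\sigma$ at $y$ given by Lemma~\ref{lem:tangent} with $\alpha=1$.

\emph{Step 2: the instances.} Put $n=\lceil15/\epsilon\rceil$, so that
$2n|\cV|\le N$. For $c\in\{0,\ldots,n\}^{\cV}$ define an instance as follows. To each
$v\in\cV$ assign $n$ \emph{loads} and $n$ \emph{reserves}. The first $c_v$ loads have
$X_i=\{v/2\}$ and the other loads have $X_i=\{-v/2\}$. Each reserve has the segment
$X_i=[-v/2,v/2]$. All remaining agents have $X_i=\{0\}$, and every agent has
$f_i(x_i)=-\langle p,x_i\rangle$.

Thus $F(x)=h(y(x))-\langle p,y(x)-y\rangle$. The reserves are able to cancel the
total load $\theta(c)=\sum_v(c_v-n/2)v$, so $F^*\le h(y)$. Fix a jointly private
mechanism, and let $O$ be the sum of the reserves' final states. Then
$y(\hat x)=y+\theta(c)+O$.

Draw $c$ from the prior $q(c)=\prod_v\psi(c_v)^2$, where
\[
\psi(m)=\sqrt{\frac2{n+2}}\,\sin\frac{\pi(m+1)}{n+2},\qquad 0\le m\le n .
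\]
Write $\bar y=\E y(\hat x)$. Some instance has error at least the average error,
which is at least
\begin{equation}\label{eq:bayes}
\E h(y(\hat x))-\langle p,\bar y-y\rangle-h(y).
\end{equation}

\emph{Step 3: the posterior is nearly shift-invariant.} For a finitely supported
probability distribution $q'$ on $\mathbb Z^{\cV}$, define
\[
\beta_v(q')=\sum_c\sqrt{q'(c)\,q'(c+e_v)},
\]
where $e_v$ is a coordinate vector. The identity
$\psi(m-1)+\psi(m+1)=2\cos(\pi/(n+2))\psi(m)$, with $\psi(-1)=\psi(n+1)=0$, gives
$\beta_v(q)=\cos(\pi/(n+2))$.

The instances $c$ and $c+e_v$ differ in one load, for which $O$ is private. Let
$\varphi,\varphi'$ be the densities of $O$ in these instances with respect to a
common measure. Considering separately whether or not
$\varphi/\varphi'\in[e^{-\epsilon},e^\epsilon]$, one finds
\[
2\cosh(\epsilon/2)\sqrt{\varphi\varphi'}\ge
\varphi+\varphi'-(\varphi-e^\epsilon\varphi')_+-(\varphi'-e^\epsilon\varphi)_+ .
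\]
Each of the last two terms has integral at most $\delta$, so
$\int\sqrt{\varphi\varphi'}\ge(1-\delta)/\cosh(\epsilon/2)$. By Bayes' rule, the
posterior law $q_0$ of $c$ given $O$ satisfies
\begin{equation}\label{eq:affinity}
\E\beta_v(q_0)\ge\cos\Big(\frac\pi{n+2}\Big)\frac{1-\delta}{\cosh(\epsilon/2)}
\ge1-\Big(\frac{\pi^2}{450}+\frac1{10}+\frac18\Big)\epsilon^2\ge1-\frac{\epsilon^2}4 .
\end{equation}

We also need the following fact. If $\theta(c)$ has covariance $M$ under $q'$, and
$\beta=\beta_v(q')$, then
\begin{equation}\label{eq:hcr}
\beta^2vv^T\preceq4(1-\beta^2)M .
\end{equation}
To see this, fix $u\in\R^d$ and let $\vartheta(c)=\langle u,\theta(c)\rangle$. Its
means $m'$ under $q'$ and $m''$ under $q''=q'(\cdot+e_v)$ differ by
$\langle u,v\rangle$, and both of its variances equal $u^TMu$. In
$\ell_2(\mathbb Z^{\cV})$ we have
\[
\beta\langle u,v\rangle=\big\langle\sqrt{q'},(\vartheta-m'')\sqrt{q''}\big\rangle
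-\big\langle\sqrt{q''},(\vartheta-m')\sqrt{q'}\big\rangle .
\]
The vector $(\vartheta-m')\sqrt{q'}$ is orthogonal to $\sqrt{q'}$, and the component
of $\sqrt{q''}$ orthogonal to $\sqrt{q'}$ has norm $\sqrt{1-\beta^2}$. So the second
term is at most $\sqrt{(1-\beta^2)u^TMu}$ in absolute value. The same holds for the
first, which proves \eqref{eq:hcr}.

\emph{Step 4: localization.} Fix $\eta>0$ and independent Brownian motions $B,B'$,
independent of $O$. Starting from $q_0$, run the following regularized form of the
process of \cite{eldan13}:
\[
dq_t(c)=q_t(c)\langle\xi_t(c),dB_t\rangle,\qquad
\xi_t(c)=(M_t+\eta I)^{-1/2}\big(\theta(c)-\bar\theta_t\big).
\]
Here $\bar\theta_t$ and $M_t$ are the mean and covariance of $\theta(c)$ under $q_t$.
The coefficients are smooth on a finite-dimensional probability simplex, and the
equation preserves total mass and support. Hence there is a global solution, and each
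$q_t(c)$ is a bounded martingale. Summing against $\theta(c)$ gives
$d\bar\theta_t=M_t(M_t+\eta I)^{-1/2}dB_t$.

By It\^o's formula, the drift of $\sqrt{q_t(c)q_t(c')}$ is
$-\frac18|\xi_t(c)-\xi_t(c')|^2\sqrt{q_t(c)q_t(c')}$. Fix $v\in\cV$ and write
$\beta_t=\beta_v(q_t)$. It follows that the drift of $1-\beta_t$ is
$\frac18\beta_t\,v^T(M_t+\eta I)^{-1}v$.

Let $\tau$ be the first time at which $1-\beta_t\ge3\epsilon^2/4$. For $t<\tau$ we
have $\beta_t\ge1/4$, and \eqref{eq:hcr} gives
\begin{equation}\label{eq:precision}
v^T(M_t+\eta I)^{-1}v\le\frac{4(1-\beta_t^2)}{\beta_t^2}\le96\epsilon^2 .
\end{equation}
The first inequality bounds the drift by
$(1-\beta_t^2)/(2\beta_t)\le\frac52(1-\beta_t)$. Thus
$e^{-5(t\wedge\tau)/2}(1-\beta_{t\wedge\tau})$ is a non-negative supermartingale. For
$t_0=1/8$, Markov's inequality and \eqref{eq:affinity} give
\[
\P(\tau\le t_0)\le e^{5/16}/3<1/2 .
\]

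\emph{Step 5: conclusion.} Let $Z_t=y+O+\bar\theta_t+\sqrt{2\eta}\,B'_t$. Then
$\E Z_0=\bar y$, and $Z$ has the bounded covariance rate
\[
V_t=M_t(M_t+\eta I)^{-1}M_t+2\eta I\succeq M_t+\eta I .
\]
By \eqref{eq:precision}, Lemma~\ref{lem:extract} applies with $r=1/(10\epsilon)$ and
$t_0=1/8$. Our $\sigma$ is allowed because $1200^2\ge100\cdot8\cdot1600$. The
martingale property of $q_t$ and Jensen's inequality give
\begin{align*}
\E h(y(\hat x))&=\E\sum_cq_{t_0}(c)\,h\big(y+O+\theta(c)\big)
\ge\E h(Z_{t_0})-\Lambda\sqrt{\eta d}\\
&\ge H^{\cV}_\sigma(\bar y)-e^{-\lambda}\bJ_\sigma-\Lambda\sqrt{\eta d}.
\end{align*}
Let $\eta\to0$ and use
$H^{\cV}_\sigma(\bar y)\ge H^{\cV}_\sigma(y)+\langle p,\bar y-y\rangle$. Then
\eqref{eq:bayes} is at least $H^{\cV}_\sigma(y)-h(y)-e^{-\lambda}\bJ_\sigma$, and the
theorem follows from \eqref{eq:helly}. \hfill$\blacksquare$

\subsection{The Trade-off Between Privacy and Accuracy}
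The two bounds involve the same quantity, and we now compare them both locally and
globally. For the given $h$ and $K$, let $\cE_{\epsilon,\delta}$ be the supremum of
the minimax error over all networks that satisfy Assumption~\ref{as:K}.

\begin{theorem}\label{thm:trade}
Let $\rho$ be the remainder in \eqref{eq:upper}.
\begin{enumerate}[(a)]
\item Let $0<\delta<1/2$ and $\lambda\ge1$. There is an $\epsilon'\le1$ with
$\epsilon/\epsilon'\le C(\ell+\lambda)^{3/2}\sqrt{\ln(1/\delta)}$ for which the
following holds. For every $0\le\delta'\le\epsilon'^2/10$ and every instance with
optimal aggregate $y^*$, the error of Algorithm~\ref{alg:main} is at most
\[
4\,\cE_{\epsilon',\delta'}(y^*)+C\Lambda\kappa\sqrt d\,(\ell+\lambda)e^{-\lambda}+\rho .
\]
\item Let $0<\delta\le\epsilon^2/10$ and $\sigma_*=1/(1200\,\epsilon\sqrt{\ell+2})$.
Then
\[
\tfrac13\bJ_{\sigma_*}\le\cE_{\epsilon,\delta}\le C\ell^2\ln(1/\delta)\,\bJ_{\sigma_*},
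\]
and Algorithm~\ref{alg:main} achieves the upper bound up to $\rho$.
\end{enumerate}
\end{theorem}
\emph{Proof:} (a) Put $m=\lceil2(\ell+\lambda)\rceil$ and $\sigma=15\kappa m$, and
define $\epsilon'=1/(1200\,\sigma\sqrt{\ell+\lambda})$. By Lemma~\ref{lem:basic}(a),
the terms of the series in \eqref{eq:upper} with $j\le m$ sum to at most
$2J_\sigma(y^*)$, and the others sum to at most $C\Lambda\kappa\sqrt d\,m2^{-m}$.
Theorem~\ref{thm:lower} gives
$J_\sigma(y^*)\le2\cE_{\epsilon',\delta'}(y^*)+2e^{-\lambda}\Lambda\sigma\sqrt d$.
Combining these bounds proves (a).

(b) The lower bound follows from Theorem~\ref{thm:lower} with $\lambda=2$ on taking
the supremum over $y$, since $\frac12-e^{-2}>\frac13$.

For the upper bound we compare gaps at different noise levels. Fix $\sigma>0$ and
$y\in\R^d$, and set $r=\sigma_*/\sqrt2$ and
$t_0=\lceil1600(\ell+1)\sigma^2/r^2\rceil$. Define
\[
Z_0=y,\qquad dZ_t=r\,W_r(Z_{\lfloor t\rfloor})^{-1/2}dB_t .
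\]
By \eqref{eq:sandwich}, $\E h(Z_t)$ increases by at most $\bJ_{\sigma_*}$ between
consecutive integer times. Lemma~\ref{lem:extract}, with $\cV=K$ and $\lambda=1$,
then gives $J_\sigma(y)\le t_0\bJ_{\sigma_*}+\bJ_\sigma/e$. Since $\bJ_\sigma$ is
finite, taking the supremum over $y$ yields
\[
\bJ_\sigma\le C\big(1+\ell\sigma^2/\sigma_*^2\big)\bJ_{\sigma_*}.
\]
In particular $\bJ_{15\kappa j}\le Cj^2\ell^2\ln(1/\delta)\bJ_{\sigma_*}$. Substitute
this into \eqref{eq:upper}. On each network, $\rho$ can be made arbitrarily small.
\hfill$\blacksquare$

The dependence on $\epsilon$ is thus set by the shape of $h$ near the optimum. If
$\nabla h$ is $L_h$-Lipschitz, then $J_\sigma\le L_hd\sigma^2/2$ and the error is
$O(L_hd\ln(1/\delta)/\epsilon^2)+\rho$. This is the power of $\epsilon$ that appears
in \cite{hale15}, now under the stronger adjacency relation. For one scalar
constraint, with $K=[-1,1]$ and $h(y)=R\max\{y,0\}$, we have instead
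$J_\sigma(0)=\bJ_\sigma=R\sigma/\sqrt{2\pi}$. The minimax error then has order
$R/\epsilon$, up to a factor $\sqrt{\ln(1/\delta)}$.

\section{Examples}\label{sec:examples}
We evaluate the bounds on two problems. Each is written in its natural coordinates,
and the remainder $\rho$ is omitted.

\subsection{Many Constraints with Few of Them Active}
Let $K=[-1,1]^d$ and $h(y)=R\max\{0,y_1,\ldots,y_d\}$, which penalizes $d$ resource
constraints. Suppose that $y^*\le0$, and that all but $m\ge1$ of its coordinates are
at most $-\Delta$. Take $W$ diagonal, with entries $1/(2m)$ on those $m$ coordinates
and $1/(2d)$ on the others. Then $W\in\cW$, and standard Gaussian estimates give
\[
J_\sigma(y^*)\le2R\sigma\sqrt{m\ln(2m)}
+\sqrt2\,R\sigma d^{3/2}e^{-\Delta^2/(4d\sigma^2)} .
\]
Assume that $\Delta\ge C\kappa\sqrt d\,\ell^{3/2}$ for a large enough $C$. Splitting
the series in \eqref{eq:upper} at $j=\lceil4\ell\rceil$ bounds the error by
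$O(R\kappa\sqrt{m\ln(2m)})$. The square root of the number of constraints, which is
necessary in the worst case for packing \cite{huang18}, is replaced by the square
root of the number of nearly active ones. The algorithm is not told which constraints
these are, or how many there are.

\subsection{A Curved Constraint}
Let $2<q<\infty$, let $K$ be the unit ball of $\|\cdot\|_q$, and let
$h(y)=(\|y\|_q-r)_+$. We first consider a fixed $W\in\cW$. Averaging $v^TWv\le1$ over
$v\in\{\pm d^{-1/q}\}^d$ gives $\tr W\le d^{2/q}$. Hence
$(W^{-1})_{jj}\ge1/W_{jj}\ge d^{1-2/q}$ for some $j$, and at $y=re_j$,
\begin{equation}\label{eq:fixed}
h_{\sigma^2W^{-1}}(y)-h(y)\ge\frac{\sigma\,d^{1/2-1/q}}{\sqrt{2\pi}} .
\end{equation}

Now let the covariance depend on the point. If $\|y\|_q\ge r/2$, let $a$ be the
gradient of $\|\cdot\|_q$ at $y$ and take $W=(aa^T+I/d)/2\in\cW$. The noise
$\xi=\sigma W^{-1/2}\zeta$ has $\E\langle a,\xi\rangle^2\le2\sigma^2$ and
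$\E\|\xi\|_q^2\le2d^2\sigma^2$. The standard inequality
\[
\|y+\xi\|_q^2\le\|y\|_q^2+2\|y\|_q\langle a,\xi\rangle+(q-1)\|\xi\|_q^2
\]
gives $h(y+\xi)-h(y)\le\langle a,\xi\rangle_++(q-1)\|\xi\|_q^2/r$. If $\|y\|_q<r/2$,
take $W=I/d$ and use $h(y+\xi)\le(\|\xi\|_q-r/2)_+\le\|\xi\|_q^2/(2r)$. Together these
cases show that
\[
\bJ_\sigma\le\sigma+2qd^2\sigma^2/r .
\]

For $r\ge qd^2\kappa$, Algorithm~\ref{alg:main} therefore has error $O(\kappa)$ on
every instance, with no dependence on $d$. By \eqref{eq:fixed}, the largest gap of any
fixed covariance at noise level $\kappa$ exceeds this by a factor of order at least
$d^{1/2-1/q}$. The same is true of the Gaussian width
$\kappa\,\E\|W^{-1/2}\zeta\|_q$ of the set of possible prices, which dominates that
gap. Neither quantity describes the price of privacy for general convex couplings.

\section{Conclusion}\label{sec:conclusion}
A cloud-based algorithm was given that protects the data and entire trajectory of each
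agent under an arbitrary Lipschitz convex coupling. Its error is controlled by the
effect on the coupling of a Gaussian perturbation at the true optimum, with the
covariance best suited to that point. A lower bound in terms of the same quantity was
proved at every operating point, for sufficiently large networks and
$\delta\le\epsilon^2/10$. Together these results determine the worst-case price of
joint privacy for each coupling up to logarithmic factors. The sharp logarithms, and a
matching algorithm for $\delta=0$, are not addressed here.

\begin{thebibliography}{99}
\bibitem{dwork06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise
to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006.
\bibitem{hale15} M.~T. Hale and M.~Egerstedt, ``Cloud-enabled differentially private
multi-agent optimization with constraints,'' arXiv:1507.04371, 2015.
\bibitem{leny14} J.~Le~Ny and G.~J. Pappas, ``Differentially private filtering,''
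\emph{IEEE Trans. Automatic Control}, vol.~59, no.~2, 2014.
\bibitem{kearns14} M.~Kearns, M.~Pai, A.~Roth, and J.~Ullman, ``Mechanism design in
large games: Incentives and privacy,'' in \emph{Proc. ITCS}, 2014.
\bibitem{hsu16} J.~Hsu, Z.~Huang, A.~Roth, and Z.~S. Wu, ``Jointly private convex
programming,'' in \emph{Proc. SODA}, 2016.
\bibitem{huang18} Z.~Huang and X.~Zhu, ``Near optimal jointly private packing
algorithms via dual multiplicative weight update,'' in \emph{Proc. SODA}, 2018.
\bibitem{han17} S.~Han, U.~Topcu, and G.~J. Pappas, ``Differentially private
distributed constrained optimization,'' \emph{IEEE Trans. Automatic Control},
vol.~62, no.~1, 2017.
\bibitem{talwar14} K.~Talwar, A.~Thakurta, and L.~Zhang, ``Private empirical risk
minimization beyond the worst case: The effect of the constraint set geometry,''
arXiv:1411.5417, 2014.
\bibitem{asi20} H.~Asi and J.~C. Duchi, ``Near instance-optimality in differential
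privacy,'' arXiv:2005.10630, 2020.
\bibitem{asi21} H.~Asi, D.~Levy, and J.~C. Duchi, ``Adapting to function difficulty
and growth conditions in private optimization,'' arXiv:2108.02391, 2021.
\bibitem{nikolov13} A.~Nikolov, K.~Talwar, and L.~Zhang, ``The geometry of
differential privacy: The sparse and approximate cases,'' in \emph{Proc. STOC}, 2013.
\bibitem{edmonds20} A.~Edmonds, A.~Nikolov, and J.~Ullman, ``The power of
factorization mechanisms in local and central differential privacy,'' in \emph{Proc.
STOC}, 2020.
\bibitem{nikolov24} A.~Nikolov and H.~Tang, ``General Gaussian noise mechanisms and
their optimality for unbiased mean estimation,'' in \emph{Proc. ITCS}, 2024.
\bibitem{do26} T.~Do and D.~Alabi, ``Diffusion sensitivity geometry and strong duality
for optimal privacy-utility tradeoffs,'' arXiv:2610.28991, 2026.
\bibitem{chiu26} C.-Y. Chiu and M.~Hale, ``The cost of differential privacy in
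linear-quadratic dynamic games,'' arXiv:2610.07238, 2026.
\bibitem{bach15} F.~Bach, ``Duality between subgradient and conditional gradient
methods,'' \emph{SIAM J. Optimization}, vol.~25, no.~1, 2015.
\bibitem{abernethy14} J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari, ``Online linear
optimization via smoothing,'' in \emph{Proc. COLT}, 2014.
\bibitem{hsu14} J.~Hsu, Z.~Huang, A.~Roth, T.~Roughgarden, and Z.~S. Wu, ``Private
matchings and allocations,'' in \emph{Proc. STOC}, 2014.
\bibitem{eldan13} R.~Eldan, ``Thin shell implies spectral gap up to polylog via a
stochastic localization scheme,'' \emph{Geom. Funct. Anal.}, vol.~23, 2013.
\bibitem{eldan14} R.~Eldan and J.~Lehec, ``Bounding the norm of a log-concave vector
via thin-shell estimates,'' in \emph{Geometric Aspects of Functional Analysis},
Springer, 2014.
\bibitem{dong22} J.~Dong, A.~Roth, and W.~J. Su, ``Gaussian differential privacy,''
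\emph{J. Royal Statistical Society, Series B}, vol.~84, no.~1, 2022.
\bibitem{tropp12} J.~A. Tropp, ``User-friendly tail bounds for sums of random
matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
\end{thebibliography}

\end{document}
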